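\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hb}{\mathcal{H}^{\alpha}(R)}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
\large\textbf{Two Sharp Limits on Supremum Norm Adaptation: Hyperbolic Wavelet Spike-and-Slab and Low-Discrepancy Designs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yoo, Rivoirard and Rousseau studied supremum norm contraction of a wavelet spike-and-slab posterior in $d$-variate regression on designs of small discrepancy. They needed the harmonic mean smoothness $\alpha^*$ to exceed $d/2$, and asked whether such a limit is intrinsic. We locate the limit for Gaussian errors of known variance, a slab with Lipschitz log-density, and tensor product wavelets truncated to a hyperbolic cross of polynomial size $N$. With $N$ just below $\sqrt n$, the posterior attains the minimax rate over anisotropic H\"older-type balls for all $\alpha^*>d/2$, on every design of discrepancy at most $(\log n)^{2d}/n$. If $d\ge2$, $\alpha^*<d/2$ and $N\ge\sqrt n(\log n)^3$, there are such designs, and true functions depending on $n$, for which posterior draws diverge in $L_2$ at least as fast as $n^{1/4}$, up to logarithms. If the Gram matrix is also well conditioned and $N=n^\nu$ with $d/(2\alpha^*+d)<\nu<1$, the limit moves but does not disappear. The minimax rate holds when $\sum_l\alpha_l^{-1}-\min_l\alpha_l^{-1}<2$, and can be missed by a power of $n$ when this quantity exceeds $2$. For isotropic smoothness the second limit is $(d-1)/2$.
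\end{abstract}

\noindent\textbf{Keywords:} Supremum norm, Posterior inconsistency, Spike-and-slab, Hyperbolic cross, Anisotropic smoothness, Discrepancy.\\

\noindent\textbf{MSC2020 classifications:} Primary 62G08; secondary 62G20, 11K38

\section{Introduction}
Suppose that we observe
\begin{equation}\label{eq:model}
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
at deterministic points $X_i\in[0,1]^d$, with independent $\mathrm N(0,1)$ errors. The uniformity of the design is measured by its discrepancy
\[
D=\sup_{x\in[0,1]^d}\Big|\frac1n\#\{i:X_i\in[0,x]\}-\prod_{l=1}^dx_l\Big|.
\]
If $f$ has smoothness $\alpha_l$ in direction $l$, and $\alpha^*$ is the harmonic mean of the $\alpha_l$, the minimax rate in supremum norm is $\epsilon_n=(n/\log n)^{-\alpha^*/(2\alpha^*+d)}$. We ask when a small discrepancy guarantees that a spike-and-slab posterior attains this rate.

Supremum norm contraction for known smoothness was studied by Gin\'e and Nickl \cite{GN}, Castillo \cite{Ca} and Yoo and Ghosal \cite{YG}. Hoffmann et al.\ \cite{HRS} showed that a wavelet spike-and-slab prior adapts in the white noise model, where low smoothness causes no difficulty. Yoo et al.\ \cite{YRR} carried this prior over to multivariate regression under a discrepancy condition. They truncate the series at $\sqrt{n/\log n}$ terms and need $\alpha^*>d/2$. In their Section 4.1 they trace both restrictions to their proof, but conjecture that the presence of some limit is not an artefact. Later adaptive results include Castillo and Ro\v ckov\'a \cite{CR} on tree priors and Naulet \cite{Na} on densities. In univariate regression, Ro\v ckov\'a and Rousseau \cite{RR} again assume smoothness above $1/2$ for wavelet priors, and remove the assumption for a different prior built on partitions. These works do not decide whether the limit is real.

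Two adjustments to the setting of \cite{YRR} are needed to pose the question. First, their condition $D=O(1/n)$ cannot hold for $d\ge2$, since $D\gtrsim(\log n)^{(d-1)/2}/n$ by Roth \cite{Ro}. We say that a design has \emph{low discrepancy} if $D\le(\log n)^{2d}/n$. Second, their resolution levels fill a rectangle, and the proof of their Lemma 6.1 chooses its shape using $\alpha$. To obtain a prior free of $\alpha$ we take the union of all rectangles of a given size $N$, which is a hyperbolic cross.

For this prior, with a slab whose logarithm is Lipschitz, we find two sharp limits when $d\ge2$. If only low discrepancy is assumed, then neither $d/2$ nor the square root can be improved. With $N$ slightly below $\sqrt n$, the rate $\epsilon_n$ holds for all $\alpha^*>d/2$. With $N$ slightly above $\sqrt n$, the posterior is not even uniformly consistent on any ball with $\alpha^*<d/2$. If in addition the Gram matrix is well conditioned, one may take $N=n^\nu$ with $\nu$ close to one. The limit for isotropic smoothness is then $(d-1)/2$. Below it a power of $n$ can be lost, although the Gram matrix is as close to the identity as we please. For well conditioned designs we also find the critical exponent of the discrepancy, and we show that there is no smoothness limit when $d=1$.

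The first counterexample starts from a design on which two functions of frequency about $\sqrt n$, in different variables, coincide. Aliasing of this kind is known for lattices; see Byrenheid et al.\ \cite{BKUV}. We then move the points by $o(1/n)$, so that a very large multiple of the difference of the two functions reproduces part of the signal. The second counterexample passes the approximation error back and forth between thin wavelets of two orientations on shrinking boxes, and amplifies it at each pass. Nested refinement was used by Oswald \cite{Os} to make an $L_2$-projection large in supremum norm; for full tensor product wavelet spaces such projections are bounded (Chen and Christensen \cite{CC}). Here we must also make the posterior select the bad subspace, and keep the perturbation of the design invisible to boxes.

Sections \ref{sec:not} and \ref{sec:prior} fix the notation and the prior. Section \ref{sec:res} states and discusses the results, which are proved in Section \ref{sec:proof}. Auxiliary lemmas are collected in Section \ref{sec:tech}.

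\section{Notations}\label{sec:not}
We use $\lesssim$ and $\asymp$ for inequalities up to constants free of $n$, and $n$ is always large. For $j\in\mathbb N_0^d$ let $|j|=\sum_lj_l$ and $\|j\|_\alpha=\max_l\alpha_lj_l$, and let $j\vee j'$ be the coordinatewise maximum. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $|A|$ is volume or cardinality. The Lebesgue inner product is $\ip{\cdot}{\cdot}$. Identifying a function with its vector of values on the design, we put $\ip uv_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. Expectation under the true function $f_0$ is $\E_0$. Throughout,
\[
t=\sqrt{\frac{\log n}n},\qquad H=\sum_{l=1}^d\frac1{\alpha_l}=\frac d{\alpha^*},\qquad H'=H-\min_l\frac1{\alpha_l},\qquad\beta_c=\frac{H+H'}{H+2}.
\]
We abbreviate $\epsilon=\epsilon_n$, so that $t=\epsilon^{1+H/2}$. Note that
\begin{equation}\label{eq:levels}
|j|\le H\|j\|_\alpha,\qquad|j|-\min_lj_l\le H'\|j\|_\alpha.
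\end{equation}

\section{Hyperbolic wavelet series with spike-and-slab prior}\label{sec:prior}
Take a continuously differentiable orthonormal wavelet basis of $L_2[0,1]$ of Cohen et al.\ \cite{CDV}. We assign level $0$ to the father wavelets and levels $1,2,\dots$ to the successive generations of mother wavelets. The function $\psi_{j,k}$ is supported in an interval of length $\lesssim2^{-j}$, and any interval of length $2^{-j}$ meets $O(1)$ of these. Moreover $\|\psi_{j,k}\|_\infty\lesssim2^{j/2}$ and $\|\psi_{j,k}'\|_\infty\lesssim2^{3j/2}$, and the constants lie in the span of level $0$.

For $\lambda=(j,k)$ with $j\in\mathbb N_0^d$, put $\psi_\lambda(x)=\prod_l\psi_{j_l,k_l}(x_l)$. For a coefficient vector $\theta$ let
\[
f_\theta=\sum_\lambda\theta_\lambda\psi_\lambda,\qquad[\theta]_j=2^{|j|/2}\max_k|\theta_{j,k}|,\qquad\text{so that}\quad\|f_\theta\|_\infty\lesssim\sum_j[\theta]_j.
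\]

Our examples use wavelets with disjoint supports. Let $\rho$ be an interior mother wavelet of sufficiently high level, supported in $[1/4,3/4]$ and multiplied by a positive constant so that $\max\rho=1$. For a dyadic interval $I=2^{-a}[k,k+1)\subset[0,1]$, the function $\rho_I(x)=\rho(2^ax-k)$ is a multiple of a basis function of level $a+q_0$, where $q_0$ is fixed. We write $\rho^{(a)}=\sum_{|I|=2^{-a}}\rho_I$. For a dyadic box $I\subset[0,1]^d$,
\[
\rho_I(x):=\prod_l\rho_{I_l}(x_l)=c_0|I|^{1/2}\psi_\lambda(x)
\]
for some $\lambda$ and a fixed $c_0>0$.

Let $\I=\{\lambda:2^{|j|}\le N\}$, and let $\I_0$ be the set of indices with $j=0$. Then $|\I|\lesssim N(\log N)^{d-1}$. Under the prior $\Pi$, we have $f=f_\theta$ with $\theta_\lambda=0$ outside $\I$ and, independently for $\lambda\in\I$,
\begin{equation}\label{eq:prior}
\theta_\lambda\sim(1-\omega_\lambda)\delta_0+\omega_\lambda\,p,\qquad n^{-\gamma_0}\le\omega_\lambda\le2^{-3|j|/2}.
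\end{equation}
Here $\omega_\lambda=1$ on $\I_0$, $\gamma_0>0$ is fixed, and $p$ is a fixed density. These bounds cover the weights used in \cite{YRR}. Where we assume that $\log p$ is Lipschitz on $\mathbb R$, the Laplace, logistic and Student slabs qualify.

\begin{definition}
For $\alpha\in(0,\infty)^d$ and $R>0$, let $\Hb=\{f_\theta:[\theta]_j\le R2^{-\|j\|_\alpha}\text{ for all }j\}$. A design is \emph{$K$-stable} if the Gram matrix $G=(\ip{\psi_\lambda}{\psi_\mu}_n)_{\lambda,\mu\in\I}$ has all its eigenvalues in $[1/K,K]$.
\end{definition}

\begin{remark}\label{rem:class}
If the wavelets have enough vanishing moments, Taylor expansion in one variable at a time shows that $\Hb$ contains an anisotropic H\"older ball. The Besov ball of \cite{YRR} uses different weights. At a \emph{balanced} level, meaning $j_l=s/\alpha_l+O(1)$ for all $l$, both balls bound the coefficients by a quantity of order $R2^{-s(1+H/2)}$. The true functions in our counterexamples live on one balanced level and have coefficients of smaller order. They therefore belong to both balls. Our upper bound concerns $\Hb$ only.
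\end{remark}

\section{Limits on adaptive posterior contraction}\label{sec:res}
We begin with the positive result.

\begin{theorem}[Contraction]\label{th:up}
Let $d\ge1$ and let $\log p$ be Lipschitz. Fix $\alpha$, $R$, $K$ and $\beta$ with $\beta_c<\beta<1$. Suppose that $N\le n^\nu$ for some $\nu<1$ and that $N\epsilon_n^H\to\infty$. There is a constant $M$ such that, for large $n$ and every $K$-stable design with $D\le n^{-\beta}$,
\[
\sup_{f_0\in\Hb}\E_0\Pi\big(\|f-f_0\|_\infty>M\epsilon_n\,\big|\,Y\big)\le Mn^{-3/16}.
\]
\end{theorem}

Below the square root, stability is automatic.

\begin{corollary}\label{cor:up}
Let $\log p$ be Lipschitz and $N=\sqrt n(\log n)^{-2d}$. For each $\alpha$ with $\alpha^*>d/2$ and each $R$, the conclusion of Theorem \ref{th:up} holds on every low-discrepancy design.
\end{corollary}

To reach any $\alpha^*<d/2$, the truncation must exceed $\sqrt n$ by a power of $n$, because the wavelets of support volume $\epsilon_n^H$ must be available. A logarithmic excess is already harmful.

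\begin{theorem}[Divergence below $d/2$]\label{th:div}
Let $d\ge2$, $\alpha^*<d/2$ and $R>0$. Suppose that $p$ is bounded away from zero near the origin and that $\sqrt n(\log n)^3\le N\le n^C$ for some $C$. There are designs with $D\lesssim(\log n)^d/n$ and functions $f_0=f_{0,n}\in\Hb$ such that
\[
\E_0\Pi\big(\|f-f_0\|_2>n^{1/4}(\log n)^{-d-4}\,\big|\,Y\big)\to1.
\]
\end{theorem}

The last theorem shows that $\beta_c$ is the critical exponent for stable designs.

\begin{theorem}[Polynomial loss on stable designs]\label{th:low}
Let $d\ge2$ and let $\log p$ be Lipschitz. Fix $\alpha$, $R$, $\delta>0$ and $\beta<\beta_c$, and let $N=n^\nu$ with $d/(2\alpha^*+d)<\nu<1$. There are a constant $c>0$, functions $f_0=f_{0,n}\in\Hb$ and designs satisfying, for large $n$,
\[
D\le\max\{n^{-\beta},(\log n)^{2d}/n\},\qquad\|G-\mathrm{Id}\|\le\delta,
\]
such that $\E_0\Pi(\|f-f_0\|_\infty>n^c\epsilon_n\mid Y)\to1$.
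\end{theorem}

\subsection{Discussion of the two limits}
Observe that $\beta_c<1$ if and only if $H'<2$. Take $N$ as in Theorem \ref{th:low}; stable low-discrepancy designs exist by Lemma \ref{lem:design}. The posterior attains $\epsilon_n$ on all of them if $H'<2$, and misses it by a power of $n$ on some of them if $H'>2$. For isotropic smoothness $\alpha$ we have $\beta_c=(2d-1)/(2\alpha+d)$, and the limit is $\alpha=(d-1)/2$. For $d=1$ we have $H'=0$, so every smoothness is allowed.

The designs in both counterexamples carry enough information about $f_0$ when they have low discrepancy. Consider the linear estimator $\sum\ip Y{\psi_\lambda}_n\psi_\lambda$, summed over the levels with $2^{-\|j\|_\alpha}\ge\epsilon$. Its stochastic error is $O_P(\epsilon)$, and the omitted levels contribute $O(\epsilon\log^dn)$. By Lemma \ref{lem:gram}(a), each retained level has bias $O(D\epsilon^{-H}+\epsilon\log^dn)$. For known $\alpha$ this estimator thus has error $O_P(\epsilon\log^{2d}n)$ on every low-discrepancy design.

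No other shape of truncation removes the first limit for all anisotropies. Let the levels of $\I$ form any downward closed set, for instance a rectangle, with $|\I|\le n^C$. Fix $H>2$. The proof of Theorem \ref{th:div} needs only two levels, one on each of the axes $l=1,2$, with $2^{j_l}\asymp\sqrt n(\log n)^2$. If the $l$th of them is missing, choose $\alpha$ with the given $H$ and with $1/\alpha_l>1+H/2$. Let $f_0$ be the largest multiple of one missing wavelet that lies in $\Hb$. Every $f$ in the support of the prior then has $\|f-f_0\|_\infty\ge\|f_0\|_2^2/\|f_0\|_1\gtrsim2^{-\alpha_lj_l}$, which exceeds $\epsilon_n$ by a power of $n$.

The lower bounds are worst-case statements, in which the design and $f_0$ are chosen together. We do not treat the critical cases $\alpha^*=d/2$ and $\beta=\beta_c$, unknown variance, or derivatives, and we do not determine the best $c$ in Theorem \ref{th:low}.

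\section{Proofs}\label{sec:proof}
For $B\subset\I$, let $P_B$ be the orthogonal projection in $\mathbb R^n$ onto the span of $\{\psi_\lambda:\lambda\in B\}$. On a stable design, let $\widehat\theta^B$ be the coefficient vector of $P_BY$, extended by zero. The log-likelihood ratio against the zero function is $\ell(f)=n\ip fY_n-n\|f\|_n^2/2$.

\subsection{Proof of the contraction results}
\begin{proof}[Proof of Theorem \ref{th:up}]
Put $\bar D=n^{-\beta}=\epsilon^{H+H'}\delta_n$, where $\delta_n\le n^{-c}$ for some $c>0$. We have $H'<2$. If $d\ge2$, then also $H\le2H'<4$. Let $c_1,C_1$ be the constants of Lemma \ref{lem:select}.

\emph{Step 1: an envelope for the error.} Put
\[
a_*=\epsilon^{1+H'/4}(\log n)^{-d},\qquad W_j=t2^{|j|/2}+a_*.
\]
Let $\mathcal J$ be the set of levels with $R2^{-\|j\|_\alpha}\ge c_1t2^{|j|/2}/2$ or $t2^{|j|/2}\le a_*$. By \eqref{eq:levels}, these levels satisfy $2^{|j|}\lesssim\epsilon^{-H}$, and hence $2^{|j|}\le\min(N,1/\bar D)$. Define $w_j=W_j$ on $\mathcal J$ and $w_j=2^{-\|j\|_\alpha}$ elsewhere. Then $w_j\lesssim w_j'+w_j''$, where
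\[
w_j'=\min\{2^{-\|j\|_\alpha},t2^{|j|/2}\},\qquad w_j''=a_*\one\{t2^{|j|/2}\le a_*\}.
\]
We claim that
\begin{equation}\label{eq:sumw}
\sum_jw_j\lesssim\epsilon.
\end{equation}
Only $O(\log^dn)$ of the $w_j''$ are nonzero, so they sum to $O(\epsilon)$. The $w_j'$ with $2^{-\|j\|_\alpha}\ge\epsilon$ sum to $O(t\epsilon^{-H/2})=O(\epsilon)$. For the others use $w_j'\le2^{-(1-\vartheta)\|j\|_\alpha}(t2^{|j|/2})^\vartheta$ with $\vartheta=1/(2+H)$. The levels with $2^{-\|j\|_\alpha}\in[2^{-i-1}\epsilon,2^{-i}\epsilon)$ then contribute $O(2^{-i/2}\epsilon)$, and \eqref{eq:sumw} follows.

\emph{Step 2: aliasing is small relative to the envelope.} We claim that, uniformly in $j$,
\begin{equation}\label{eq:alias}
\sum_{j'}\min\{1,\bar D2^{|j\vee j'|}\}\,w_{j'}=o(W_j).
\end{equation}
Either $j\vee j'=j'$, or $j_l\ge j_l'$ for some $l$, in which case $|j\vee j'|\le|j|+|j'|-\min_lj_l'$. Therefore
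\[
\min\{1,\bar D2^{|j\vee j'|}\}\le U_{j'}+2^{|j|/2}V_{j'},\qquad U_{j'}=\min\{1,\bar D2^{|j'|}\},\quad V_{j'}=\big(\bar D2^{|j'|-\min_lj'_l}\big)^{1/2}.
\]
It suffices to show that $\sum U_jw_j=o(a_*)$ and $\sum V_jw_j=o(t)$. Since $H'<2$, the levels with $\|j\|_\alpha>C\log n$ are negligible for large $C$. There are $O(\log^dn)$ other levels, so it is enough to gain a power of $n$ in each term.

With $s=\|j\|_\alpha$, \eqref{eq:levels} gives $w_j'\le\min\{2^{-s},t2^{Hs/2}\}$, $U_j\le\min\{1,\bar D2^{Hs}\}$ and $V_j\le(\bar D2^{H's})^{1/2}$. The products of these bounds are largest at one of the break points $2^{-s}=\epsilon$ and $2^{-s}=\bar D^{1/H}$. Hence
\begin{align*}
U_jw_j'&\le\max\{\epsilon^{1+H'}\delta_n,\ \epsilon^{1+H'/H}\delta_n^{1/H}\}\le\epsilon^{1+H'/4}\max\{\delta_n,\delta_n^{1/H}\},\\
V_jw_j'&\le\bar D^{1/2}\epsilon^{1-H'/2}=t\delta_n^{1/2}.
\end{align*}
If $w_j''\ne0$, then $2^{|j|}\le a_*^2/t^2\le\epsilon^{-H}$, so $U_jw_j''\le a_*\delta_n$. For $d=1$ we have $V_jw_j''\le\epsilon\bar D^{1/2}=t\delta_n^{1/2}$. For $d\ge2$ we have $V_jw_j''\le a_*^2\bar D^{1/2}/t\le\epsilon^{1+H'}\delta_n^{1/2}\le t\delta_n^{1/2}$. This proves \eqref{eq:alias}.

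Write $\|x\|_w=\sup_j[x]_j/w_j$, and let $\Delta$ be as in Lemma \ref{lem:gram}. That lemma and \eqref{eq:alias} give
\begin{equation}\label{eq:contr}
[\Delta x]_j\le o(1)\,W_j\|x\|_w\qquad\text{whenever }2^{|j|}\le1/\bar D.
\end{equation}

\emph{Step 3: least squares fits.} Let $\theta^0$ be the coefficient vector of $f_0$, let $\Lambda$ be the set of indices with level in $\mathcal J$, and put
\[
\Lambda_0=\I_0\cup\{\lambda\in\Lambda:2^{|j|/2}|\theta^0_\lambda|>C_2W_j\},\qquad C_2=C_1+2\sqrt K+1.
\]
We work on the event that $|\ip\varepsilon{\psi_\lambda}_n|\le2\sqrt Kt$ for all $\lambda\in\I$, which has probability $1-O(1/n)$.

Let $\Lambda_0\subset B\subset\Lambda$ and $x=\widehat\theta^B-\theta^0$. Outside $B$ we have $2^{|j|/2}|x_\lambda|\le\max(C_2,R)w_j$, so $\|x\|_w$ is finite. On $B$ the normal equations read $x_\lambda=\ip\varepsilon{\psi_\lambda}_n-(\Delta x)_\lambda$. By \eqref{eq:contr},
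\[
2^{|j|/2}|x_\lambda|\le\big(2\sqrt K+o(1)\|x\|_w\big)W_j,\qquad\lambda\in B.
\]
It follows that $\|x\|_w\lesssim1$ uniformly in $B$. The bracket is then at most $2\sqrt K+1$, which gives condition (a) of Lemma \ref{lem:select}. The same argument, with $f_0=0$ and $B=\Lambda$, shows that the coefficient vector $x'$ of $P_\Lambda\varepsilon$ has $\|x'\|_w\lesssim1$.

For $\lambda\in\I\setminus\Lambda$, the quantity in condition (b) is
\[
\ip{\psi_\lambda}{f_{x'-x}}_n=\theta^0_\lambda+(\Delta(x'-x))_\lambda.
\]
Since $j\notin\mathcal J$, we have $|\theta^0_\lambda|\le c_1t/2$ and $W_j\le2t2^{|j|/2}$. If $2^{|j|}\le1/\bar D$, condition (b) follows from \eqref{eq:contr}. If $2^{|j|}>1/\bar D$, the support of $\psi_\lambda$ contains a fraction $O(\bar D)$ of the design. The Cauchy--Schwarz inequality, stability and \eqref{eq:sumw} then bound the left side by $O(\epsilon\bar D^{1/2})=o(t)$.

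Lemma \ref{lem:select} now applies. Every $\theta$ in its set $\mathcal G$ satisfies $\|\theta-\theta^0\|_w\lesssim1$, and hence $\|f_\theta-f_0\|_\infty\lesssim\epsilon$ by \eqref{eq:sumw}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:up}]
By Lemma \ref{lem:gram}(b), $\|G-\mathrm{Id}\|\lesssim(\log n)^{-d}$. Since $H<2$, we have $\beta_c<1$ and $N\epsilon^H\to\infty$. Apply Theorem \ref{th:up} with $K=2$ and any $\beta\in(\beta_c,1)$.
\end{proof}

\subsection{Amplified aliasing}
\begin{proof}[Proof of Theorem \ref{th:div}]
Choose an integer $J$, a real number $s$ and an amplitude $a$ with
\[
2^J\asymp\sqrt n(\log n)^2,\qquad na^2=\sqrt n(\log n)^4,\qquad Q:=2^{sH}=\sqrt n(\log n)^6.
\]
Partition the cube into dyadic cells $I$ with sides $2^{-\lceil s/\alpha_l\rceil}$, so that $|I|\asymp1/Q$. Since $d\ge2$, we have $H\alpha_l>1$, and all sides are much longer than $2^{-J}$. Put
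\[
f_0=a\sum_I\xi_I\rho_I,
\]
with signs $\xi_I$ to be chosen. Since $H>2$, we have $a=o(2^{-s})$. Thus $f_0\in\Hb$ by Remark \ref{rem:class}.

\emph{Step 1: a design with exact aliasing.} Let $(z_i,u_i)\in[0,1)^d\times[0,1)$, $i\le n$, be the Hammersley set, whose discrepancy is $O(\log^dn/n)$ \cite[Chapter 3]{Ni}. Define
\[
X^0_{il}=2^{-J}(\lfloor2^Jz_{il}\rfloor+u_i)\quad(l=1,2),\qquad X^0_{il}=z_{il}\quad(l\ge3).
\]
The preimage of $[0,x]$ under this map is a disjoint union of four boxes, whose total volume is within $4^{-J}$ of $\prod_lx_l$. Hence $(X_i^0)$ has discrepancy $O(\log^dn/n)$. The function
\[
f^*(x)=c_*2^{J/2}\big(\rho^{(J)}(x_2)-\rho^{(J)}(x_1)\big)
\]
vanishes at every $X_i^0$. It has $O(2^J)$ nonzero coefficients, all indexed in $\I$. For a small fixed $c_*>0$, they lie well inside the interval on which $p$ is bounded below.

\emph{Step 2: the signs.} Let $\mathbf F=(f_0(X_i^0))_i$, and let $\Sigma_i$ be the segment of half-length $1/n$ through $X_i^0$ in direction $2$. Call $\lambda$ \emph{coarse} if $2^{|j|}\le Q$, and \emph{fine} otherwise. By the discrepancy bound,
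\begin{equation}\label{eq:count}
\#\{i:\Sigma_i\text{ meets }\operatorname{supp}\psi_\lambda\}\lesssim n\max\{2^{-|j|},1/Q\}.
\end{equation}
For nonempty $S\subset\I$, let $E_S$ be the set of $i$ for which $\Sigma_i$ meets the support of a fine wavelet of $S$. Let $V_S$ be the span of the vectors $(\psi_\lambda(X_i^0)\one\{i\notin E_S\})_i$ with $\lambda\in S$ coarse. Neither depends on the signs. Let $a_S$ be the length of the projection of $\mathbf F$ onto $V_S\oplus\mathbb R^{E_S}$. We claim that some choice of signs gives
\begin{equation}\label{eq:aS}
a_S^2\le|S|\qquad\text{for all }S.
\end{equation}
By \eqref{eq:count}, the coordinates in $E_S$ contribute $O(|S|na^2/Q)=o(|S|)$ to $a_S^2$. Now take independent uniform signs. The vectors $(a\rho_I(X_i^0))_i$ have disjoint supports and squared lengths $O(na^2/Q)=O(\log^{-2}n)$. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of $V_S$. The squared projection of $\mathbf F$ onto $V_S$ exceeds $|S|/2$ with probability at most $5^{|S|}\exp(-c|S|\log^2n)$. Since $|\I|$ is polynomial in $n$, these probabilities sum to $o(1)$. We fix signs for which \eqref{eq:aS} holds.

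\emph{Step 3: moving the points.} Let $U\subset(0,1)$ be a nondegenerate closed interval on which $\rho'$ does not vanish. If $u_i\notin U$, put $X_i=X_i^0$. If $u_i\in U$, move the second coordinate of $X_i^0$ so as to obtain a point with $f^*(X_i)=f_0(X_i^0)$. By the intermediate value theorem, a displacement $O(a2^{-3J/2})=o(1/n)$ suffices. So $X_i\in\Sigma_i$, and $D\lesssim\log^dn/n$. Also $\|\partial_2f_0\|_\infty\lesssim aQ$, and therefore
\begin{equation}\label{eq:data}
\|Y-\mathbf F-\varepsilon\|\lesssim aQ/\sqrt n=o(1).
\end{equation}

\emph{Step 4: the denominator of the posterior.} The vector $\mathbf f^*=(f^*(X_i))_i$ agrees with $\mathbf F$ where $u_i\in U$, and vanishes elsewhere. Each cell contains a dyadic box $I'$, with sides proportional to its own, on which $|f_0|\gtrsim a$. We have $X_i^0\in I'$ exactly when $z_i\in I'$, and $I'\times U$ contains $\gtrsim n/Q$ Hammersley points. Hence $\|\mathbf f^*\|^2\asymp na^2$. By \eqref{eq:data},
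\[
\ell(f^*)=\tfrac12\|\mathbf f^*\|^2+O_P(\|\mathbf f^*\|).
\]
Perturb the nonzero coefficients of $f^*$, and those in $\I_0$, by at most $n^{-2}$. This changes the function by at most $1/n$, and changes $\ell$ by $O_P(1)$ uniformly. Since $\prod_{\lambda\notin\I_0}(1-\omega_\lambda)\gtrsim1$, these perturbations have prior mass at least $\exp(-C2^J\log n)=\exp(-o(na^2))$. So for some $c>0$, with probability tending to one,
\begin{equation}\label{eq:den}
\int e^{\ell(f)}\,d\Pi(f)\ge e^{cna^2}.
\end{equation}

\emph{Step 5: the numerator.} Let $f=f_\theta$ have support $S$ and $\|\theta\|\le2n^{1/4}(\log n)^{-d-4}$. Let $f_1$ be its coarse part, and put $\mathbf f=(f(X_i))_i$ and $\mathbf r=(f_1(X_i)-f_1(X_i^0))_i$. Each $\Sigma_i$ meets $O(\log^dn)$ coarse supports, and $\|\partial_2\psi_\lambda\|_\infty\lesssim Q2^{|j|/2}$ for coarse $\lambda$. By the Cauchy--Schwarz inequality and \eqref{eq:count},
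\[
\|\mathbf r\|^2\lesssim(\log n)^d\,\frac{Q^2}{n^2}\sum_\lambda\theta_\lambda^2\,2^{|j|}\,n2^{-|j|}\lesssim\sqrt n(\log n)^{4-d}=o(na^2).
\]
Since $\mathbf f-\mathbf r\in V_S\oplus\mathbb R^{E_S}$ and $a_S\le\|\mathbf F\|\lesssim\sqrt na$,
\[
\mathbf f^T\mathbf F\le a_S\|\mathbf f\|+2\|\mathbf r\|\,\|\mathbf F\|\le|S|^{1/2}\|\mathbf f\|+o(na^2).
\]
Put $\chi_S=\|P_S\varepsilon\|$. Using \eqref{eq:data}, we obtain, uniformly in such $f$,
\[
\ell(f)\le(\chi_S+2|S|^{1/2})\|\mathbf f\|-\tfrac12\|\mathbf f\|^2+o(na^2)\le\tfrac58\chi_S^2+10|S|+o(na^2).
\]
The support $S$ has prior probability at most $\prod_{\lambda\in S}\omega_\lambda$. By Lemma \ref{lem:xi}, the integral of $e^{\ell}$ over all these $f$ is $e^{o(na^2)}O_P(1)$. Comparison with \eqref{eq:den} shows that their posterior probability tends to zero. Since $\|f_0\|_2\to0$, the theorem follows.
\end{proof}

\subsection{A cascade on a stable design}
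\begin{proof}[Proof of Theorem \ref{th:low}]
We construct a sparse function $f^*$ with a high peak and a design density $g$ close to one, such that all coefficients of $g(f^*-f_0)$ are far below the noise threshold. The posterior then behaves as if $f^*$ were the truth.

Assume that $\delta\le1/2$ and $\alpha_1=\max_l\alpha_l$. Let $c_1,C_1$ be the constants of Lemma \ref{lem:select} for $K=2$, and put $\tau=3C_1t$. We choose four constants in the following order: a large power of two $\Gamma$, a large integer $m$, a large integer $L$, and a small $\gamma>0$. Constants denoted by $C$ do not depend on $L$ or $\gamma$. Put $k_n=\lfloor\gamma\log n\rfloor$. Write $x\approx y$ if $|\log(x/y)|\le C_L\gamma\log n$ for large $n$, with $C_L$ independent of $\gamma$.

\emph{Step 1: the functions.} Let $H''=\min(H',3)$ and $i_l=\lceil\alpha_l^{-1}\log_2(1/\epsilon)\rceil$. Let $A_0$ be a dyadic box whose first side has length $2^{-i_1}$ and whose $l$th side has length $\asymp\epsilon^{(1-H''/H')/\alpha_l}$ for $l\ge2$. Then $|A_0|\asymp\epsilon^{H-H''}$. Given $A_k=\prod_lA_{k,l}$, let $A_{k+1}\subset A_k$ be a dyadic box with sides $2^{-L}$ times as long, containing a point at which every factor of $\rho_{A_k}$ equals one.

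Group the stages $k=0,\dots,k_n$ into blocks numbered $s(k)=\lceil k/m\rceil$. The set of \emph{fast} variables of stage $k$ is $\F_k=\{1\}$ if $s(k)$ is odd, and $\F_k=\{2,\dots,d\}$ if $s(k)$ is even. This defines two \emph{types} of stage. The \emph{lead} variable is $l(k)=\min\F_k$. Choose $b\asymp\epsilon/\log n$ so that $\tau/(c_0b)$ is a power of two, and put
\[
b_0=\sqrt m\,b,\qquad b_k=\Gamma^{s(k)}b\quad(k\ge1).
\]
Cut $A_k$ into cells $I$ by dividing its side in each fast variable $l$ into dyadic intervals of length $2^{-a_{k,l}}$. We take $a_{k,l}=i_l$ if $k=0$ or $l\ge3$. For $k\ge1$, the lead exponent $a_k:=a_{k,l(k)}$ is determined by $c_0b_k|I|^{1/2}=\tau$, and we write $a_0=i_2$. Then
\begin{equation}\label{eq:scales}
|I|\approx\epsilon^H,\qquad2^{-a_{k,1}}\approx\epsilon^{1/\alpha_1+H''},\qquad2^{-a_{k,l}}\approx\epsilon^{1/\alpha_l}\quad(l\ge2).
\end{equation}
For small $\gamma$, each of these side lengths is therefore at most $n^{-c}$ times the corresponding side of $A_{k_n+1}$, for some $c>0$. If $L>2\log_2\Gamma$, the lead exponents strictly decrease along the stages of each type. This includes stage $0$, whose cells have volume $o(\tau^2/b^2)$. Define
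\[
e_k=b_k\sum_I\rho_I=b_k\one_{A_k}F_k\phi_k,\qquad F_k=\prod_{l\in\F_k}\rho^{(a_{k,l})}(x_l),\qquad\phi_k=\prod_{l\notin\F_k}\rho_{A_{k,l}}(x_l),
\]
and
\[
f_0=-e_0,\qquad f^*=\sum_{k=1}^{k_n}e_k=\tau\sum_{\lambda\in S^*}\psi_\lambda,\qquad r=f^*-f_0=\sum_{k=0}^{k_n}e_k.
\]
Different stages use different levels. The nonzero coefficients of $f_0$ are of order $t/\log n$, so $f_0\in\Hb$ by Remark \ref{rem:class}. We have $|S^*|\approx\epsilon^{-H''}$ and $\|r\|_\infty\le Cb_{k_n}\approx\epsilon$. For small $\gamma$ we also have $S^*\subset\I$, because $\nu>H/(2+H)$.

\emph{Step 2: the density.} For a block $s$ let $\Phi_s=(\sqrt m\,b\Gamma^s)^{-1}\sum_{s(i)=s}b_iF_i$; only complete blocks will be used. This is a tensor product of periodic functions with mean zero. For $s\ge1$ its lead factor is $m^{-1/2}\sum_i\rho^{(a_i)}$. We use the square function inequality $\|\sum c_\lambda\psi_\lambda\|_4\lesssim\|(\sum c_\lambda^2\psi_\lambda^2)^{1/2}\|_4$ for Daubechies wavelets on the line \cite[Chapter 6]{Me}. Together with orthogonality it gives $\|\Phi_s\|_2\asymp\|\Phi_s\|_4\asymp1$. By H\"older's inequality $\|\Phi_s\|_1\asymp1$. The constants here depend only on $\rho$ and $d$.

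Let $k$ belong to block $s\ge1$, and let $k'$ be the last stage of block $s-1$. Define $\sigma_k$ by replacing each univariate factor of $\Phi_{s-1}$ by its sign minus the mean of that sign. Then $|\sigma_k|\le2^d$ and $\int\sigma_k\Phi_{s-1}=\|\Phi_{s-1}\|_1$. In each variable $l\in\F_{k'}$, the function $\sigma_k$ has period $2^{-a_{k',l}}$ and mean zero.

Let $O_k$ be the set of stages $i<k$ of the type opposite to $k$, and put $\mu_{ki}=\int\sigma_kF_i$ for $i\in O_k$. If $\Gamma$ is large, block $s-1$ dominates the older blocks, and
\[
\sum_{i\in O_k}b_i\mu_{ki}=\sqrt m\,b\sum_{s'=s-1,s-3,\dots}\Gamma^{s'}\int\sigma_k\Phi_{s'}\ge c'\sqrt m\,b\,\Gamma^{s-1},
\]
with $c'$ depending only on $\rho$ and $d$. Hence $\kappa_k:=b_k/\sum_{i\in O_k}b_i\mu_{ki}$ lies in $(0,\Gamma/(c'\sqrt m)]$.

Given $u\in[0,2]^{S^*}$, let $u_k$ be the function equal to $u_\lambda$ on the cell of stage $k$ that carries $\psi_\lambda$. Put
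\[
g=1+\sum_{k=1}^{k_n}h_k,\qquad h_k=-\kappa_ku_kF_k\phi_k\sigma_k\one_{A_k\setminus A_{k+1}}.
\]
The $h_k$ have disjoint supports, so $\|g-1\|_\infty\le\delta/4$ once $m$ is large. Apart from the factor $\phi_k$, the function $h_k$ has mean zero on fine dyadic intervals in each of the $d$ variables. By Lemma \ref{lem:atom} and \eqref{eq:scales}, for small $\gamma$,
\begin{equation}\label{eq:gdisc}
\sup_x\Big|\int_{[0,x]}(g-1)\Big|\le n^{C_L\gamma}\epsilon^{H+H''}=o\big(\max\{n^{-\beta},n^{-1}\}\big).
\end{equation}

\emph{Step 3: the coefficients of $gr$.} We have $h_kr=h_k\sum_{i\le k}e_i$. For $i\in O_k$, write
\[
\sigma_kF_i\phi_i=\mu_{ki}+\mu_{ki}(\phi_i-1)+(\sigma_kF_i-\mu_{ki})\phi_i.
\]
By the choice of $\kappa_k$, the first terms contribute $-u_ke_k\one_{A_k\setminus A_{k+1}}$ to $h_kr$. Consequently
\begin{equation}\label{eq:gr}
gr=\sum_{k\ge1}(1-u_k)e_k+\mathcal R_u,\qquad\mathcal R_u=e_0+\sum_{k\ge1}(T_{k1}+T_{k2}+T_{k3}+T_{k4}),
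\end{equation}
where, with $v_k=-\kappa_ku_kF_k\one_{A_k\setminus A_{k+1}}$,
\begin{align*}
T_{k1}&=u_ke_k\one_{A_{k+1}},&T_{k2}&=\sum_{i\in O_k}b_i\mu_{ki}\,v_k\,\phi_k(\phi_i-1),\\
T_{k3}&=\sum_{i\in O_k}b_i\,v_k(\sigma_kF_i-\mu_{ki})\,\phi_k\phi_i,&T_{k4}&=\sum_{i\le k,\ i\notin O_k}b_i\,v_kF_i\sigma_k\,\phi_k\phi_i.
\end{align*}
Fix any $\lambda$, of level $j$, and put $\pi_k=2^{-|j_{l(k)}-a_k|/2}$. The lead exponents of each type are distinct, so $\sum_k\pi_k\le C$. We apply Lemma \ref{lem:atom} to each term. We use $\sum_{i\le k}b_i\le Cb_k$, $b_k\le Cb_{k'}$, and $b_k|I|^{1/2}\le C\tau$ for the cells $I$ of stage $k$.
\begin{enumerate}
\item For $T_{k1}$ take $\F=\F_k$ and the box $A_{k+1}$. Its sides are shorter than those of $A_k$ by the factor $2^{-L}$, so $|\ip{T_{k1}}{\psi_\lambda}|\le C2^{-L/2}\tau\pi_k$.
\item For $T_{k2}$ take $\F=\F_k$ and the box $A_k$. On $A_{k,l}\subset A_{i+1,l}$, the function $\rho_{A_{i,l}}-1$ has supremum and variation at most $C2^{-L}$. Telescoping $\phi_i-1$ gives $|\ip{T_{k2}}{\psi_\lambda}|\le C2^{-L}\tau\pi_k$.
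\item In $T_{k3}$, the factors of the tensor product $\sigma_kF_i$ have periods $2^{-a_{k',l}}$. By telescoping, $\sigma_kF_i-\mu_{ki}$ is a sum of at most $d$ bounded functions, each with mean zero over every period in one variable $l\in\F_{k'}$. Taking $\F=\F_k\cup\{l\}$ gives $|\ip{T_{k3}}{\psi_\lambda}|\le Cn^{-c/2}\tau$.
\item For $T_{k4}$ take $\F=\F_{k'}$ and the box $A_k\subset A_{k'+1}$, using the cancellation of $\sigma_k$. This gives $|\ip{T_{k4}}{\psi_\lambda}|\le C2^{-L/2}\tau\pi_{k'}$. Each $k'$ occurs for at most $m$ values of $k$.
\end{enumerate}
The coefficients of $e_0$ are $o(\tau)$. Summing, we find that
\begin{equation}\label{eq:rem}
|\ip{\mathcal R_u}{\psi_\lambda}|\le C2^{-L/2}\tau\qquad\text{for all }\lambda\text{ and all }u\in[0,2]^{S^*}.
\end{equation}
For large $L$, the affine map $u\mapsto(1+\ip{\mathcal R_u}{\psi_\lambda}/\tau)_{\lambda\in S^*}$ sends $[0,2]^{S^*}$ into itself. Let $u$ be a fixed point, which exists by Brouwer's theorem. By \eqref{eq:gr} and \eqref{eq:rem},
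\begin{equation}\label{eq:orth}
\ip{gr}{\psi_\lambda}=0\quad(\lambda\in S^*),\qquad|\ip{gr}{\psi_\lambda}|\le C2^{-L/2}\tau\quad(\lambda\notin S^*).
\end{equation}

\emph{Step 4: the design and the posterior.} Divide $g$ by its integral. This preserves \eqref{eq:gdisc} and \eqref{eq:orth} up to constants, and leaves $\|g-1\|_\infty\le\delta/2$. Take the design given by Lemma \ref{lem:design} for $g$ and $r$. It satisfies the stated bounds on $D$ and $\|G-\mathrm{Id}\|$, and in particular it is $2$-stable.

Put $z_\lambda=\ip r{\psi_\lambda}_n$. By the same lemma, $z_\lambda=\ip{gr}{\psi_\lambda}+o(t)$ uniformly on $\I$. Moreover, since $H''\le3$ and $1/n\le t^2$,
\[
\|z_{S^*}\|\le n^{C_L\gamma}\,\epsilon^{1-H/2-H''/2}/n\le n^{C_L\gamma}\epsilon^{1/2}t=o(t).
\]
Let $\Lambda_0=\Lambda=S^*\cup\I_0$. Since $|\I_0|=O(1)$, we have $\|z_\Lambda\|\le C2^{-L/2}\tau$. By stability, the same bound holds for $\|P_\Lambda r\|_n$ and for the Euclidean norm of the coefficients of $P_\Lambda r$.

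Now $Y=f^*-r+\varepsilon$. The quantity in condition (b) of Lemma \ref{lem:select} is $-z_\lambda+\ip{\psi_\lambda}{P_\Lambda r}_n$, whose modulus is at most $c_1t$ for large $L$. The coefficients of $P_\Lambda\varepsilon$ are centered Gaussian variables with variance at most $2/n$. So, with probability tending to one, $|\widehat\theta^\Lambda_\lambda-\tau|\le4t\le C_1t$ for all $\lambda\in S^*$. This gives condition (a).

By Lemma \ref{lem:select}, with posterior probability tending to one, $\theta_\lambda\ge\tau/2$ on $S^*$. In that case, with $k=k_n$,
\[
\|f-f_0\|_\infty\ge\frac{\ip{f-f_0}{e_k}}{\|e_k\|_1}\ge\frac{\|e_k\|_2^2}{2\|e_k\|_1}\gtrsim b_{k_n}\gtrsim\frac{\epsilon}{\log n}\,n^{(\gamma/m)\log\Gamma}.\qedhere
\]
\end{proof}

\section{Technical lemmas}\label{sec:tech}
The first lemma is an application of the Koksma--Hlawka inequality. Its bound on single entries appears in Lemma 7.2 of \cite{YRR}.

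\begin{lemma}\label{lem:gram}
Let $D\le\bar D$, and put $\Delta_{\lambda\mu}=\ip{\psi_\lambda}{\psi_\mu}_n-\ip{\psi_\lambda}{\psi_\mu}$ for all $\lambda,\mu$.
\begin{enumerate}
\item[(a)] If $2^{|j|}\le1/\bar D$, then $[\Delta x]_j\lesssim\sum_{j'}\min\{1,\bar D2^{|j\vee j'|}\}[x]_{j'}$.
\item[(b)] $\|G-\mathrm{Id}\|\lesssim\bar DN^2(\log N)^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
A $C^1$ function satisfies $u(x)=u(1)-\int_0^1\one\{x\le s\}u'(s)\,ds$. So $\prod_lu_l(x_l)$ is a signed mixture of indicators of boxes $[0,s]$, of total mass $\prod_l(|u_l(1)|+\|u_l'\|_1)$. For $\lambda,\mu$ of levels $j,j'$, this gives $|\Delta_{\lambda\mu}|\lesssim\bar D2^{(|j|+|j'|)/2}$. In this block of $\Delta$, a row has $O(2^{|j\vee j'|-|j|})$ nonzero entries and a column has $O(2^{|j\vee j'|-|j'|})$.

The row count gives the factor $\bar D2^{|j\vee j'|}$ in (a). The factor $1$ holds because $|\psi_\lambda|$ has integral $O(2^{-|j|/2})$ under both the empirical and the Lebesgue measure. By Schur's test, the block has operator norm $O(\bar D2^{|j\vee j'|})$. Part (b) follows, since $\I$ has $O(\log^dN)$ levels.
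\end{proof}

\begin{lemma}\label{lem:xi}
For each $T\subset\I$, let $\chi_T$ be the length of the projection of $\varepsilon$ onto a deterministic subspace of dimension at most $|T|$. For fixed $C$, the variable
\[
\Xi=\sum_{T\subset\I}e^{5\chi_T^2/8}\prod_{\lambda\in T}C\omega_\lambda
\]
satisfies $\E\,\Xi^{3/4}\lesssim1$.
\end{lemma}
\begin{proof}
We have $\E e^{15\chi_T^2/32}\le4^{|T|}$. By subadditivity, $\E\,\Xi^{3/4}\le\prod_\lambda(1+4(C\omega_\lambda)^{3/4})$. Finally, $\sum_\lambda\omega_\lambda^{3/4}\lesssim\sum_j2^{-|j|/8}<\infty$.
\end{proof}

The next lemma reduces the posterior to a family of least squares fits. Comparing marginal likelihoods in this way is customary in Bayesian variable selection; see, e.g., Castillo et al.\ \cite{CSV}.

\begin{lemma}\label{lem:select}
Let $\log p$ be Lipschitz, let $N\le n^\nu$ with $\nu<1$, and let the design be $K$-stable. Put $c_1=(40K)^{-1/2}$ and $C_1=(20K(\gamma_0+3))^{1/2}$. Let $\I_0\subset\Lambda_0\subset\Lambda\subset\I$ be deterministic. Let $\mathcal E$ be an event on which, for every $B$ with $\Lambda_0\subset B\subset\Lambda$,
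\begin{enumerate}
\item[(a)] $C_1t\le|\widehat\theta^B_\lambda|\le R+1$ for $\lambda\in\Lambda_0\setminus\I_0$;
\item[(b)] $|\ip{\psi_\lambda}{(Y-P_BY)-(\varepsilon-P_\Lambda\varepsilon)}_n|\le c_1t$ for $\lambda\in\I\setminus\Lambda$.
\end{enumerate}
Let $\mathcal G$ be the set of $\theta$ whose support $S$ satisfies $\Lambda_0\subset S\subset\Lambda$ and $\|\theta-\widehat\theta^S\|_\infty\le C_1t/2$. Then $\E_0[\Pi(\mathcal G^c\mid Y)\one_{\mathcal E}]\lesssim n^{-3/16}$.
\end{lemma}
\begin{proof}
The posterior probability of a support $S\supset\I_0$ is proportional to
\[
\mathcal M(S)=\prod_{\lambda\in S\setminus\I_0}\frac{\omega_\lambda}{1-\omega_\lambda}\int_{\mathbb R^S}e^{\ell(f_\theta)}\prod_{\lambda\in S}p(\theta_\lambda)\,d\theta.
\]
Fix $B$ as in the statement, $U\subset B$ and $T\subset\I\setminus\Lambda$, and put $B'=B\setminus U$. For $\theta$ supported in $B\cup T$, let $y$ be the restriction of $\theta-\widehat\theta^B$ to $U\cup T$. Completing the square in the coordinates of $B'$ gives
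\begin{equation}\label{eq:square}
\int e^{\ell(f_\theta)}\prod_{\lambda\in B'}p(\theta_\lambda)\,d\theta_{B'}=\exp\Big\{\ell(f_{\widehat\theta^B})+n\ip{f_{y_T}}{Y-P_BY}_n-\frac n2q(y)\Big\}Z(y).
\end{equation}
Here $q(y)=\|f_y-P_{B'}f_y\|_n^2\in[\|y\|^2/K,K\|y\|^2]$ and
\[
Z(y)=\int_{\mathbb R^{B'}}e^{-n\|f_x\|_n^2/2}\prod_{\lambda\in B'}p(\widehat\theta^B_\lambda+x_\lambda-\tilde y_\lambda)\,dx,
\]
where $\tilde y$ is the coefficient vector of $P_{B'}f_y$. We have $\|\tilde y\|_1\le K|\I|^{1/2}\|y\|$ and $|\I|=o(n)$. The Lipschitz condition therefore yields
\begin{equation}\label{eq:Z}
|\log Z(y)-\log Z(0)|\le1+\frac n{40K}\|y\|^2.
\end{equation}

Any support can be written as $S=(B\setminus U)\cup T$ with $B=(S\cap\Lambda)\cup\Lambda_0$, $U=\Lambda_0\setminus S$ and $T=S\setminus\Lambda$. We compare $\mathcal M(S)$ with $\mathcal M(B)$ on $\mathcal E$. Let $\chi_T$ be the length of the projection of $\varepsilon$ onto the span of $\psi_\lambda-P_\Lambda\psi_\lambda$, $\lambda\in T$. It does not depend on $B$. Since $\|f_{y_T}-P_\Lambda f_{y_T}\|_n^2\le q(y)$, condition (b) gives
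\begin{align*}
n\ip{f_{y_T}}{Y-P_BY}_n&\le\chi_T\sqrt{nq(y)}+nc_1t|T|^{1/2}\|y\|\\
&\le\frac58\chi_T^2+\frac{2n}5q(y)+\frac n{40K}\|y\|^2+\frac{|T|}4\log n.
\end{align*}
So \eqref{eq:square}, divided by $\exp\{\ell(f_{\widehat\theta^B})\}Z(0)$, is at most
\[
\exp\Big\{1+\frac58\chi_T^2+\frac{|T|}4\log n-\frac n{20K}\|y\|^2\Big\}.
\]
To bound $\mathcal M(S)$ above, set $y_U=-\widehat\theta^B_U$, so that $\|y_U\|^2\ge C_1^2t^2|U|$, and integrate over $y_T$. Since $p$ is bounded, the integration contributes $(Cn^{-1/2})^{|T|}$. To bound $\mathcal M(B)$ below, set $y_T=0$ and integrate over $\|y_U\|_\infty\le n^{-1/2}$. By (a) and \eqref{eq:Z}, this contributes at least $e^{-1}(cn^{-1/2})^{|U|}$. With the bounds on the weights in \eqref{eq:prior}, we obtain
\[
\frac{\mathcal M(S)}{\mathcal M(B)}\le e^2\,n^{-2|U|}\,n^{-|T|/4}\,e^{5\chi_T^2/8}\prod_{\lambda\in T}C\omega_\lambda.
\]
Sum over $(U,T)\ne(\emptyset,\emptyset)$ for each $B$. The posterior probability that $\Lambda_0\subset S\subset\Lambda$ fails is then at most $\min\{1,Cn^{-1/4}\Xi\}$. By Lemma \ref{lem:xi}, this has expectation $O(n^{-3/16})$.

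Finally condition on $S=B$, and use \eqref{eq:square} with $U=\{\lambda\}$ and $T=\emptyset$. The posterior density of $y=\theta_\lambda-\widehat\theta^B_\lambda$, divided by its value at zero, lies between $e^{-2-nKy^2}$ and $e^{2-ny^2/(4K)}$. Thus $|y|>C_1t/2$ has conditional probability $O(n^{-3})$. A union bound over $\lambda$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:atom}
Let $w$ be bounded and vanish outside a box $A=\prod_lA_l$, and let $\F\subset\{1,\dots,d\}$. Suppose that for each $l\in\F$, and all values of the other variables, $w$ has integral zero in $x_l$ over every dyadic interval of length $2^{-a_l}$. Let $\phi(x)=\prod_l\phi^l(x_l)$ and $V=\|w\|_\infty\prod_l(\|\phi^l\|_\infty+\operatorname{Var}\phi^l)$, where $\operatorname{Var}$ is total variation. Then
\[
|\ip{w\phi}{\psi_\lambda}|\lesssim V\prod_{l\in\F}2^{-a_l/2-|j_l-a_l|/2}\prod_{l\notin\F}|A_l|^{1/2},\qquad\Big|\int_{[0,x]}w\phi\Big|\lesssim V\prod_{l\in\F}2^{-a_l}.
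\]
\end{lemma}
\begin{proof}
Normalize so that $\|w\|_\infty=1$ and $\|\phi^l\|_\infty+\operatorname{Var}\phi^l=1$. For $l\in\F$, subtract from $\phi^l\psi_{j_l,k_l}$ its average on each dyadic interval of length $2^{-a_l}$. This leaves the integral unchanged, and the difference has $L_1$-norm $\lesssim\min\{2^{-j_l/2},2^{j_l/2-a_l}\}$. For $l\notin\F$, use $\int_{A_l}|\psi_{j_l,k_l}|\le|A_l|^{1/2}$. The second bound follows in the same way, with $\one_{[0,x_l]}$ in place of $\psi_{j_l,k_l}$.
\end{proof}

The last lemma uses repeated halving, as in Aistleitner et al.\ \cite{ABN} and Bansal and Jiang \cite{BJ}, with an added constraint on the Gram matrix.

\begin{lemma}\label{lem:design}
Let $d\ge2$ and $N\le n^\nu$ with $\nu<1$. Let $g\le2$ be a probability density on $[0,1]^d$, and let $r\not\equiv0$ be bounded and measurable. There is a design such that, uniformly in $g$, $r$, $x$ and $\lambda\in\I$,
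\begin{gather*}
\Big|\frac1n\#\{i:X_i\in[0,x]\}-\int_{[0,x]}g\Big|=o\Big(\frac{(\log n)^{2d}}n\Big),\qquad\big\|G-(\ip{g\psi_\lambda}{\psi_\mu})_{\lambda,\mu\in\I}\big\|=o(1),\\
|\ip r{\psi_\lambda}_n-\ip{gr}{\psi_\lambda}|\lesssim(\log n)^d\,\|r\|_\infty2^{|j|/2}/n.
\end{gather*}
\end{lemma}
\begin{proof}
We use two known results. By Banaszczyk \cite{Ba}, if a convex body has standard Gaussian measure at least $1/2$ and $\|v_i\|\le1/5$, then it contains $\sum_i\pm v_i$ for some signs. By Tropp \cite{Tr}, for symmetric $k\times k$ matrices $M_i$ and independent standard normal $\zeta_i$,
\[
P\Big(\Big\|\sum_i\zeta_iM_i\Big\|\ge x\Big)\le2k\exp\Big(-\frac{x^2}{2\|\sum_iM_i^2\|}\Big).
\]

Let the vector $V(x)$ list the indicators of all dyadic boxes with sides at least $1/(2n)$, and the functions $2^{-|j|/2}r\psi_\lambda/\|r\|_\infty$ for $\lambda\in\I$. Its dimension is polynomial in $n$, and $\|V(x)\|^2\lesssim\log^dn$. Let $M(x)=(\psi_\lambda(x)\psi_\mu(x))_{\lambda,\mu\in\I}$, so that $\|M(x)\|\le\bar N:=CN\log^dn$. By the law of large numbers, for some $k$ there are $2^kn$ points on which the averages of $V$ and $M$ are within $1/n$, in norm, of their integrals against $g$.

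Suppose that we have $2h\ge2n$ points on which the average of $M$ has norm at most $3$. Arrange them in pairs $(x_i,x_i')$, and put $M_i=M(x_i)-M(x_i')$ and $V_i=V(x_i)-V(x_i')$. Then $\|\sum_iM_i^2\|\le12h\bar N$. Let $v_i$ be the concatenation of the $i$th unit vector of $\mathbb R^h$ and $V_i/(\log n)^{d/2}$, multiplied by a small constant. For large $C$, the convex set
\[
\Big\{(\zeta,y):\ \Big\|\sum_i\zeta_iM_i\Big\|\le C(h\bar N\log n)^{1/2},\ \ \|y\|_\infty\le C(\log n)^{1/2}\Big\},
\]
intersected with a large ball, has Gaussian measure at least $1/2$. Take the signs given by Banaszczyk's theorem, and keep $x_i$ or $x_i'$ according to the $i$th sign. The average of $M$ changes by $O((\bar N\log n/h)^{1/2})$ in norm. Each coordinate of the average of $V$ changes by $O((\log n)^{(d+1)/2}/h)$.

Repeat until $n$ points remain. The errors form geometric series, so the bound $3$ is maintained throughout, and the second and third assertions follow. Finally, each box $[0,x]$ lies between two disjoint unions of $O(\log^dn)$ listed dyadic boxes, whose $g$-masses differ by $O(1/n)$. This gives the first assertion, because $d+(d+1)/2<2d$.
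\end{proof}

\begin{thebibliography}{99}
\bibitem{ABN} Aistleitner, C., Bilyk, D. and Nikolov, A. (2017). Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling. arXiv:1703.06127.
\bibitem{Ba} Banaszczyk, W. (1998). Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures Algorithms} 12, 351--360.
\bibitem{BJ} Bansal, N. and Jiang, H. (2024). Quasi-Monte Carlo beyond Hardy--Krause. arXiv:2408.06475.
\bibitem{BKUV} Byrenheid, G., K\"ammerer, L., Ullrich, T. and Volkmer, T. (2017). Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. \emph{Numer. Math.} 136, 993--1034.
\bibitem{Ca} Castillo, I. (2014). On Bayesian supremum norm contraction rates. \emph{Ann. Statist.} 42, 2058--2091.
\bibitem{CR} Castillo, I. and Ro\v ckov\'a, V. (2021). Uncertainty quantification for Bayesian CART. \emph{Ann. Statist.} 49, 3482--3509.
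\bibitem{CSV} Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.
\bibitem{CC} Chen, X. and Christensen, T. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{J. Econometrics} 188, 447--465.
\bibitem{CDV} Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. \emph{Appl. Comput. Harmon. Anal.} 1, 54--81.
\bibitem{GN} Gin\'e, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. \emph{Ann. Statist.} 39, 2883--2911.
\bibitem{HRS} Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. \emph{Ann. Statist.} 43, 2259--2295.
\bibitem{Me} Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.
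\bibitem{Na} Naulet, Z. (2018). Adaptive Bayesian density estimation in sup-norm. arXiv:1805.05816.
\bibitem{Ni} Niederreiter, H. (1992). \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM.
\bibitem{Os} Oswald, P. (2008). A counterexample concerning the $L_2$-projector onto linear spline spaces. \emph{Math. Comp.} 77, 221--226.
\bibitem{RR} Ro\v ckov\'a, V. and Rousseau, J. (2021). Ideal Bayesian spatial adaptation. arXiv:2105.12793.
\bibitem{Ro} Roth, K. F. (1954). On irregularities of distribution. \emph{Mathematika} 1, 73--79.
\bibitem{Tr} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\bibitem{YG} Yoo, W. W. and Ghosal, S. (2016). Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. \emph{Ann. Statist.} 44, 1069--1102.
\bibitem{YRR} Yoo, W. W., Rivoirard, V. and Rousseau, J. (2017). Adaptive supremum norm posterior contraction: wavelet spike-and-slab and anisotropic Besov spaces. arXiv:1708.01909.
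\end{thebibliography}
\end{document}
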